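# Task-Specific Training for Black-Box Diffusion Posterior Sampling — The Worst-Case Trade-off between Adapter Size and Score Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A pretrained diffusion model can solve a linear inverse problem in zero shot, or with an adapter trained for the task. We determine how much such training can save in the worst case, when the diffusion network is a black box with inverse-polynomial $L^2$ error and only network calls are counted. We consider priors on $\mathbb R^D$ obeying a power spectrum bound, with spectrum and signal-to-noise ratios at most polynomial in $D$. For an adapter of $S$ bits that must work with every accurate network, the optimal number $T$ of calls is given by a water-filling formula, up to $O(\sqrt{D\log D})$ in $\log T$. At this precision, training saves nothing until $\log S$ reaches the Gaussian mutual information of the measurement. Below this threshold, a zero-shot particle filter is optimal. Above it, a stored list of prior samples is an optimal adapter. For adapters tuned to one particular network, the lower bound holds with $ST$ in place of $S$.

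## 1 Introduction

A diffusion model trained once on clean data (Ho et al., 2020) can serve as the prior for inpainting, deblurring, super-resolution and other problems of the form $\mathbf y=AX+\sigma\xi$. The goal is to sample $X$ from its posterior given $\mathbf y$.

Existing solvers take two routes. *Zero-shot* methods spend their effort at test time (Kawar et al., 2022; Chung et al., 2023; Trippe et al., 2023; Cardoso et al., 2023). *Amortized* methods train an extra component for each operator, such as an initializer, a guidance network or a proposal (Chung et al., 2022; Denker et al., 2024; Zheng et al., 2026). We call this component an *adapter*. Dou & Song (2024) argue for the first route. Their Filtering Posterior Sampling (FPS) turns the measurement into a noisy path and follows it with a particle filter, so that particles take the place of training.

This raises the question of the exchange rate between the two resources. Gupta et al. (2024) showed that posterior sampling can take superpolynomial time if one-way functions exist, and exponential time if they are exponentially hard. Their result does not give the exponent for a given operator, or say how it falls as the adapter grows.

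We answer both questions in the black-box model. In the simplest case, the prior has at most unit power along the singular directions of $A$. Let $c_i=\frac12\log(1+s_i)$, where $s_1,\dots,s_D\le\mathrm{poly}(D)$ are the eigenvalues of $A^\top A/\sigma^2$, and let $\bar c$ be the mean of the $c_i$. Suppose the adapter has $S$ bits, is trained with unlimited computation, and must work with every accurate network. Then the optimal worst-case number of network calls satisfies

$$\log T=\sum_{i=1}^D\Big(c_i-\max\Big\{\bar c,\ \frac{\log S}{D}\Big\}\Big)_+\ \pm\ O\big(\sqrt{D\log D}\big).\tag{1}$$

Three conclusions follow, each at this precision.

- Training is useless while $\log S\le\sum_ic_i$. In this range a zero-shot filter along the measurement path is optimal, and it can be exponentially faster than rejection sampling.
- Beyond this range, a list of prior samples is an optimal adapter. The list need not depend on $\sigma$ or on the singular values of $A$.
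- Tuning the adapter to one particular network is worth at most a factor $T$ in size.

The lower bound is unconditional. Its main idea is to delete a small random fraction of the prior's support from the network. The network stays accurate, and the solver cannot tell that a point was deleted before it has located that point. The adapter must therefore describe the deleted points.

Our bounds are worst-case over priors and average-case over measurements. The hard networks are very large, and the model excludes adapters that read or modify internal layers at test time. The lower bound is thus incomparable with that of Gupta et al., which concerns running time for polynomial-size networks.

## 2 Background

**Linear Inverse Problems** Let $X\sim p$ on $\mathbb R^D$ and $\mathbf y=AX+\sigma\xi$, with $\xi$ standard Gaussian. We work in an orthonormal basis in which $A^\top A/\sigma^2=\operatorname{diag}(s)$. The statistic $Y=A^\top\mathbf y/\sigma^2$ is sufficient, so we take it as the input. Given $X$, its coordinates are independent with $Y_i\sim\mathcal N(s_iX_i,s_i)$.

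**Diffusion Models** We index noise levels by their signal-to-noise ratio. Let $Z_t=tX+W_t$, with $W$ a standard Brownian motion, so that $Z_t/t$ is $X$ plus noise of variance $1/t$. The denoiser is $m_t(z)=\mathbb E[X\mid Z_t=z]$, and the score of $Z_t$ is $m_t(z)-z/t$.

For a vector $a\in[0,\infty)^D$, let $Z_a$ be the vector whose $i$-th coordinate is read at time $a_i$. Scalars are identified with constant vectors, and $\wedge,\vee$ act coordinatewise. Since $(X,Y)$ has the law of $(X,Z_s)$, we set $Y=Z_s$.

**Assumption 2.1.** *Fix an integer $B\ge1$ and a spectrum $\lambda$, with $0<\lambda_i\le D^B$ and $0\le s_i\le D^B$.*

*(1) The prior lies in the class $\mathcal P$ of distributions satisfying*
$$\mathbb E\Big(\sum_i\omega_i\big(X_i^2/\lambda_i-1\big)\Big)_+^2\le3D\qquad\text{for all }\omega\in[0,1]^D.$$

*(2) The network consists of maps $\hat m_k:\mathbb R^D\to\mathbb R^D$ at levels $t_k=kh$, $0\le k<n$, where $h=D^{-B-2}$ and $H:=nh=D^{2B+2}$. It is accurate, meaning that*
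$$h\sum_{k<n}\mathbb E\|\hat m_k(Z_{t_k})-m_{t_k}(Z_{t_k})\|^2\le D^{-B}.$$

Condition (1) limits only the power of the signal. The class $\mathcal P$ contains $\gamma:=\mathcal N(0,\operatorname{diag}\lambda)$ and every prior with $|X_i|\le\sqrt{\lambda_i}$ for all $i$.

**Adapters and Solvers** An $(S,T)$-*scheme* has a training map and a solver. Both know $s$ and $\lambda$, and both may be arbitrary measurable maps. Training returns a fixed string $w\in\{0,1\}^S$. The adapter is *portable* if $w$ is a function of $p$, and *tuned* if it is a function of $p$ and the network.

The solver receives $Y$, $w$ and fresh random bits. It makes at most $T$ adaptive network calls, at any points and levels, and outputs $\hat X$. It *succeeds* if $(Y,\hat X)$ can be coupled with $(Y,X)$, with the same $Y$, so that
$$\mathbb P(\|\hat X-X\|>\delta)\le1/10,\qquad\delta:=D^{-B}.$$
This is an averaged form of the criterion of Gupta et al. (2024). A scheme is *correct* if it succeeds for every $p\in\mathcal P$ and every accurate network. Let $T_{\rm port}(S)$ and $T_{\rm tuned}(S)$ be the least $T\ge1$ for which a correct scheme of each kind exists.

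## 3 The Cost of Posterior Sampling as Water-Filling

Define
$$C(a)=\frac12\sum_i\log(1+\lambda_ia_i),\qquad I_A=C(s).$$
Under the prior $\gamma$, these are the mutual informations $I(X;Z_a)$ and $I(X;Y)$. For a level $\tau\ge0$, put
$$V(\tau)=C(s\vee\tau)-C(\tau)=C(s)-C(s\wedge\tau),\qquad U(\tau)=C(\tau)-C(s\wedge\tau).$$
Thus $V(\tau)$ is the measured information that the diffusion has yet to generate at level $\tau$. Likewise, $U(\tau)$ is the generated information that the measurement does not supply.

Let $\tau(r)$ solve $C(\tau)=r$, and define
$$\Phi(r)=V\big(\tau(\max\{I_A,r\})\big).$$
The function $V$ is nonincreasing, while $V(\tau)+C(\tau)=C(s\vee\tau)$ is nondecreasing. Hence $\Phi$ is nonincreasing and 1-Lipschitz. Also $U=V$ at the level $\tau(I_A)$. When all $\lambda_i=1$, $\Phi(\log S)$ is the sum in Eq. (1).

**Theorem 3.1.** *Under Assumption 2.1, there is a constant $K_B$ depending only on $B$ such that the following hold for all $D\ge K_B$ and $S\ge1$.*

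*(i) For portable adapters,*
$$\big|\log T_{\rm port}(S)-\Phi(\log S)\big|\le K_B\sqrt{D\log D}.$$

*(ii) For tuned adapters, $T=T_{\rm tuned}(S)$ satisfies*
$$\Phi(\log(ST))-K_B\sqrt{D\log D}\ \le\ \log T\ \le\ \Phi(\log S)+K_B\sqrt D.$$

In particular, if $\log S\le I_A-\Phi(0)$, even a tuned adapter leaves the exponent at its zero-shot value $\Phi(0)$. Indeed, $\log T<\Phi(0)$ then forces $\log(ST)\le I_A$, so that $\Phi(\log(ST))=\Phi(0)$.

## 4 An Optimal Filtering Sampler

### 4.1 Filtering with One Resampling Step

The unconditional sampler starts at $0$ and follows $dZ=\hat m_k(Z_{t_k})\,dt+dW$ on $[t_k,t_{k+1}]$. Call its law $\hat P$, and call the true law $P$.

Fix a level $\tau\le D^B$, and add $\tau$ and all the $s_i$ to the time grid. An increment of coordinate $i$ over a grid interval is *measured* if the interval lies in $[0,s_i]$. Let $v_1,u_1$ be the measured and unmeasured increments before $\tau$, and let $v_2,u_2$ be those after $\tau$.

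**Step 1: Generating the Measurement Path** Given $(X,Y)$, the paths of the coordinates on $[0,s_i]$ are independent Brownian bridges from $0$ to $Y_i$. We can therefore sample $v=(v_1,v_2)$ exactly from $Y$.

**Step 2: Generating the Particles** Under $\hat P$, the increments over one interval are independent Gaussians given the past. So the density of $\hat P$ factors as
$$\hat P(u,v)=q_1\,g_1\,q_2\,g_2,\tag{2}$$
where $q_l$ collects the Gaussian factors of $u_l$ and $g_l$ those of $v_l$. To draw from $q_l$, we run the sampler with its measured increments clamped to $v$. The weight of the resulting particle is $g_l$.

**Algorithm 1** (input: $Y$, level $\tau$, particle count $M$, optional table)

1. Sample $v$ given $Y$.
2. *Without a table:* draw $M$ independent copies of $u_1$ from $q_1$, and let $\nu$ weight them in proportion to $g_1$. *With a table:* let $\nu$ be the law of $u_1$ given $v_1$ when $X$ is uniform on the table. This is an explicit Gaussian mixture.
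3. Draw $M$ independent copies of $u_1$ from $\nu$, and extend each by $u_2\sim q_2$.
4. Select one particle with probability proportional to $g_2$, and output its $Z_H/H$.

The algorithm makes at most $Mn$ network calls.

**Remark 4.1.** In FPS, the residuals $\mathbf y_k-A\mathbf x_k$ of the forward process are multiples of a single noise vector, whereas the filter weights treat them as independent. We instead use the exact factorization (2), as Trippe et al. (2023) do for noiseless inpainting. We do not rely on the consistency statement for FPS-SMC.

**Proposition 4.1.** *Under Assumption 2.1, there is an absolute constant $K$ such that the following hold for large $D$, with $M=\lceil\exp(V(\tau)+K\sqrt D)\rceil$.*

*(a) Without a table, Algorithm 1 succeeds at $\tau=\tau(I_A)$.*

*(b) For every $\tau\le D^B$, it succeeds with a table of at most $\exp(C(\tau)+K\sqrt D)$ bits. The table consists of rounded prior samples, and depends on neither $s$ nor the network.*

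*Proof.* See Appendix C. □

### 4.2 A Matching Lower Bound

**Proposition 4.2.** *Under Assumption 2.1 and for large $D$, every correct $(S,T)$-scheme with $S,T\ge1$ satisfies*
$$\log T\ge\Phi(r)-O_B(\sqrt{D\log D}),$$
*where $r=\log S$ for a portable adapter and $r=\log(ST)$ for a tuned one.*

*Proof.* See Appendix D. □

*Proof of Theorem 3.1.* Proposition 4.2 gives the lower bounds. For the upper bounds, put $r=\log S-K\sqrt D$. If $r\le I_A$, use Proposition 4.1(a). Otherwise use part (b) at $\tau=\min\{\tau(r),D^B\}$, noting that $V(D^B)=0$. In both cases the adapter is portable and $V(\tau)\le\Phi(\log S)+K\sqrt D$. Finally, $\log n=O_B(\log D)$. □

## 5 Consequences

### 5.1 Inpainting

Suppose $d$ of the $D$ pixels are observed and all $\lambda_i=1$. Then $\mathcal P$ contains every prior on $[-1,1]^D$, although our hard priors are not confined to this cube. With $\ell=\frac12\log(1+\sigma^{-2})$,
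$$I_A=d\ell,\qquad\Phi(r)=d\Big(\ell-\frac{\max\{d\ell,r\}}D\Big)_+.$$

The zero-shot exponent is $(1-d/D)I_A$. In the box-inpainting task of Dou & Song, $d=3D/4$, so this is a quarter of the rejection-sampling exponent $I_A$.

Now fix $\sigma$ and $d/D\in(0,1)$, and let $D$ grow. Up to $o(D)$, portable adapters do not lower the exponent before $\log S=d\ell$, and tuned adapters do not lower it before $\log S=d^2\ell/D$. For either kind, reaching $e^{o(D)}$ calls requires $\log S\ge D\ell-o(D)$.

### 5.2 Sampling versus Reconstruction

One might hope that training helps more if we only ask for a good estimate. Call $p$ *identifiable* if some function of $Y$ lies within $\delta$ of $X$ with probability at least $0.99$. A scheme *reconstructs* if its output lies within $3\delta$ of the actual signal with probability at least $0.9$, for every identifiable $p\in\mathcal P$ and every accurate network.

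**Proposition 5.1.** *Under Assumption 2.1, the following hold for some $K_B$ and all large $D$.*

*(a) If $\log S\le I_A-K_B\sqrt{D\log D}$, every portable $(S,T)$-scheme with $S,T\ge1$ that reconstructs has $\log T\ge\Phi(0)-K_B\sqrt{D\log D}$.*

*(b) If $\log S\ge I_A+K_B\sqrt D$, some portable scheme reconstructs without calling the network.*

*Proof.* See Appendix E. □

Below the threshold, then, the same lower bound applies to reconstruction. Above it, the remaining cost $\Phi(\log S)$ is the price of representing posterior uncertainty with one fixed adapter.

## 6 Conclusion

For black-box networks and power-constrained priors, we determined the worst-case exchange rate between portable adapters and network calls, up to $O(\sqrt{D\log D})$ in the exponent. Filtering along the measurement path attains the whole curve. For tuned adapters, we determined the exponent when $\log S\le I_A-\Phi(0)$. For larger tuned adapters, our bounds differ by a factor $T$ in $S$, and we leave this gap open.

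## A More Background

**Diffusion Posterior Sampling** Filtering along a noised measurement is due to Trippe et al. (2023) and Dou & Song (2024), and was developed further by Corenflos et al. (2025). Matching each singular direction to its own noise level appears in Kawar et al. (2022), Cardoso et al. (2023) and Jiao et al. (2026). Strasman et al. (2026) prove finite-particle error bounds. Bruna & Han (2024) and Xun et al. (2025) obtain efficient samplers under conditioning or log-concavity assumptions. Duong (2026) compares the offline and online work of existing methods. We know of no earlier lower bound for this problem that depends on adapter size.

**Preprocessing and Random Codes** Our model follows function inversion with advice (Hellman, 1980; Yao, 1990). Deleting entries at a rate inversely proportional to the number of queries is the argument of De et al. (2010), and it causes the factor $T$ in Theorem 3.1(ii). Corrigan-Gibbs & Kogan (2019) give barriers to improving the analogous bound for function inversion. Our portable bound is closer in spirit to the guess-and-check bound of Golovnev et al. (2023).

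The noise level at which an empirical score stops looking Gaussian is the collapse transition studied by Biroli et al. (2024). Lemmas B.2–B.4 are versions of known results, which we prove for completeness.

## B Preliminary Lemmas

Let $P_a(z\mid x)$ be the density of $Z_a$ given $X=x$, on the coordinates with $a_i>0$. Let $\gamma_a(z)$ be its average over $x\sim\gamma$. A Gaussian integral gives
$$\iota_a(x,z):=\log\frac{P_a(z\mid x)}{\gamma_a(z)}=\sum_i\Big[x_iz_i-\frac{a_ix_i^2}2-\frac{\lambda_iz_i^2}{2(1+\lambda_ia_i)}+\frac12\log(1+\lambda_ia_i)\Big].$$
We abbreviate $\iota_a(X,Z_a)$ to $\iota_a$. By sufficiency, $e^{\iota_a}$ is also the corresponding likelihood ratio of all increments up to the times $a_i$.

A superscript $J$ on $\iota$ or $C$ restricts the sum to $i\in J$. For every $z$ we have $\int e^{\iota^J_a(x,z)}\gamma(dx)=1$. Markov's inequality gives
$$\gamma\{x:\iota_a^J(x,z)\ge C^J(a)-\Delta\}\le e^{-C^J(a)+\Delta}.\tag{3}$$

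**Lemma B.1.** *(a) If $X\sim\gamma$ and $0<\Delta\le D$, then*
$$\mathbb P(|\iota^J_a-C^J(a)|>\Delta)\le4e^{-\Delta^2/(8D)}.$$
*(b) If $X\sim p\in\mathcal P$, $a\le b$ and $\alpha>0$, then*
$$\mathbb P\big(\iota_b-\iota_a>C(b)-C(a)+4\sqrt D/\alpha\big)\le\alpha^2.$$

*Proof.* For (a), set $a_i=0$ outside $J$. Write the $i$-th coordinate of $Z_a$ as $a_iX_i+\sqrt{a_i}\xi_i$. Put
$$\bar X_i=X_i/\sqrt{\lambda_i},\qquad\omega^a_i=\frac{\lambda_ia_i}{1+\lambda_ia_i},\qquad\zeta_i=\sqrt{\omega_i^a}\,\bar X_i+\sqrt{1-\omega_i^a}\,\xi_i.$$
Substitution gives $\iota_a-C(a)=\frac12(\|\zeta\|^2-\|\xi\|^2)$. Under $\gamma$, both vectors are standard Gaussian. Part (a) follows from $\mathbb P(|\chi_D^2-D|>\Delta)\le2e^{-\Delta^2/(8D)}$.

For (b), expand $\iota_a-C(a)=\frac12\sum_i\omega_i^a(\bar X_i^2-1)+G_a$, where
$$G_a=\sum_i\Big[\sqrt{\omega_i^a(1-\omega_i^a)}\,\bar X_i\xi_i-\tfrac12\omega_i^a(\xi_i^2-1)\Big].$$
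The definition of $\mathcal P$ gives $\mathbb E\|\bar X\|^2\le D+\sqrt{3D}\le3D$, so $\mathbb EG_a^2\le5D/4$. Since $\omega^b-\omega^a\in[0,1]^D$, the positive part of $\iota_b-\iota_a-C(b)+C(a)$ has $L^2$ norm at most $\frac12\sqrt{3D}+\sqrt{5D}\le4\sqrt D$. Apply Markov's inequality to its square. □

The next two lemmas use a truncation bound. If $\bar\eta$ is the average of $M$ independent copies of a random vector $\eta=\eta'+\eta''$, then
$$\mathbb E\|\bar\eta-\mathbb E\eta\|\le\sqrt{\mathbb E\|\eta'\|^2/M}+2\,\mathbb E\|\eta''\|.\tag{4}$$

**Lemma B.2** (cf. Chatterjee & Diaconis, 2018). *Let $\rho=d\pi/dq$, and let $\bar\rho$ be its average over $M$ independent draws from $q$. For every $L>0$,*
$$\mathbb E|\bar\rho-1|\le\sqrt{L/M}+2\pi(\rho>L).$$
*A draw selected in proportion to $\rho$ has a law within the same bound of $\pi$ in total variation.*

*Proof.* Use (4) with $\eta'=\rho\mathbf 1\{\rho\le L\}$. For $0\le f\le1$, let $\hat f$ be the weighted average of $f$ over the draws. Then $\mathbb E[\bar\rho\hat f]=\pi(f)$, so $|\mathbb E\hat f-\pi(f)|\le\mathbb E|\bar\rho-1|$. □

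**Lemma B.3** (soft covering; cf. Han & Verdú, 1993). *Let $X,x_1,\dots,x_N$ be i.i.d., and let $f$ be vector-valued with $\|f\|_2^2=\mathbb E\|f(X,Z_a)\|^2$. Then*
$$\mathbb E\int\Big\|\frac1N\sum_jP_a(z\mid x_j)f(x_j,z)-\mathbb E[P_a(z\mid X)f(X,z)]\Big\|dz\le\|f\|_2\Big(\sqrt{L/N}+2\sqrt{\mathbb P(\iota_a>\log L)}\Big).$$

*Proof.* For each $z$, use (4), with $\eta'$ the part where $P_a(z\mid x)\le L\gamma_a(z)$. Then $\mathbb E\|\eta'\|^2\le L\gamma_a(z)\,\mathbb E[P_a(z\mid X)\|f(X,z)\|^2]$. Integrate in $z$ and apply Cauchy–Schwarz to both terms. □

**Lemma B.4** (cf. Chen et al., 2023; Benton et al., 2024). *Under Assumption 2.1, $\mathrm{TV}(P,\hat P)\le D^{-1/2}$.*

*Proof.* In its own filtration, $Z$ has drift $m_t(Z_t)$, which is a square-integrable martingale. Girsanov's bound and the orthogonality of martingale increments give
$$2\,\mathrm{KL}(P\|\hat P)\le\sum_k\int_{t_k}^{t_{k+1}}\mathbb E\|m_t(Z_t)-\hat m_k(Z_{t_k})\|^2dt\le h\,\mathbb E\|X\|^2+D^{-B}.$$
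Since $\mathbb E\|X\|^2\le3D^{B+1}$, this is at most $4/D$. Apply Pinsker's inequality. □

## C Proof of Proposition 4.1

Let $\alpha$ be a small absolute constant and let $D$ be large. All constants in $O(\alpha)$ are absolute. Put $L=\alpha^{-2}\exp(V(\tau)+4\sqrt D/\alpha)$ and take $M\ge\alpha^{-4}L$. We write $\gamma(\cdot\mid\cdot)$ for conditional densities of increments when $X\sim\gamma$.

**The table.** For part (b), draw $\lceil\alpha^{-2}\exp(C(\tau)+4\sqrt D/\alpha)\rceil$ prior samples. By Lemmas B.1(b) and B.3, the laws of $Z_\tau$ under their empirical measure and under $p$ have expected total variation distance $O(\alpha)$.

Replace samples of norm above $D^{B+1}$ by $0$, and round the others to within $D^{-3B-3}$. This adds $o(1)$ to the expected distance, and each entry takes $O_B(D\log D)$ bits. Fix a table for which the distance is $O(\alpha)$. Given $Z_\tau$, the earlier path is a Brownian bridge under any prior, so the same bound holds for the whole path up to $\tau$.

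**The target law.** In part (a), let $Q=\hat P$. In part (b), let $Q$ follow the table prior up to $\tau$ and the network afterwards. By Lemma B.4 and the triangle inequality, $\mathrm{TV}(P,Q)=O(\alpha)$ in both cases. At a cost of $O(\alpha)$, we may therefore assume that the algorithm receives $v\sim Q$.

**The second-stage weight.** Under $P$, the increments are independent given $X$, and
$$\frac{g_2}{\gamma(v_2\mid v_1)}=\frac{g_2}{P(v_2\mid X)}\cdot e^{\iota_s-\iota_{s\wedge\tau}}.$$
The first factor has mean one, as we see by integrating the increments in reverse time order. Markov's inequality and Lemma B.1(b) bound the product by $L$ with probability $1-O(\alpha)$. The left side depends only on the path, so
$$Q\big(g_2>L\,\gamma(v_2\mid v_1)\big)=O(\alpha).\tag{5}$$

**The first-stage weight.** In part (a), let $\rho_1=Q(u_1\mid v)/q_1$. The conditioning here includes the future measurement $v_2$. We have
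$$\rho_1=\frac{Q(u_1\mid v)}{P(u_1\mid X)}\cdot e^{\iota_\tau-\iota_{s\wedge\tau}}\cdot\frac{\gamma(u_1\mid v_1)}{q_1}.$$
The first factor has mean one under $P$. By Lemma B.1(b) and $U(\tau)=V(\tau)$, the second is at most $\alpha^2L$ with $P$-probability at least $1-\alpha^2$.

For the third factor, the coordinates are independent under $\gamma$, and in each coordinate the measured increments come first. So $\gamma(u_1\mid v_1)$ is a product of conditional densities given earlier increments. It follows that $\int\gamma(u_1\mid v_1)g_1\,du_1dv_1=1$, so the third factor has mean one under $Q$. Markov's inequality and $\mathrm{TV}(P,Q)=O(\alpha)$ now give
$$Q(\rho_1>L)=O(\alpha).\tag{6}$$

**An ideal selection.** Let $\psi(u_1)=\int q_2g_2\,du_2=Q(v_2\mid u_1,v_1)$. Given $v$ and $\nu$, define
$$\pi(du_1,du_2)=\frac{\nu(du_1)\,q_2g_2\,du_2}{\nu(\psi)}.$$
We claim that:

1. If $u\sim\pi$, the law of $(u,v)$ is within $O(\alpha)$ of $Q$.
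2. With probability $1-O(\alpha)$, $\nu(\psi)\ge\frac\alpha2Q(v_2\mid v_1)$.

In part (b), both claims are immediate, because $\nu=Q(\cdot\mid v_1)$.

In part (a), $\pi$ selects a first-stage particle in proportion to $g_1\psi=Q(v)\rho_1$ and then draws $u_2$ from $Q(\cdot\mid u_1,v)$. Claim 1 follows from Lemma B.2 and (6). For Claim 2, write
$$\nu(\psi)=Q(v)\,\bar\rho_1/\bar g_1,$$
where bars denote averages over the particles. Lemma B.2 and (6) give $\bar\rho_1\ge1/2$ with probability $1-O(\alpha)$. Since $\mathbb E[\bar g_1\mid v]=Q(v_1)$, we have $\bar g_1\le Q(v_1)/\alpha$ with probability at least $1-\alpha$. This proves Claim 2.

**The actual selection.** Given $v$ and $\nu$, lines 3–4 of the algorithm perform importance resampling with target $\pi$ and ratio $\rho_2=g_2/\nu(\psi)$. By Markov's inequality, $Q(v_2\mid v_1)\ge\alpha\gamma(v_2\mid v_1)$ with probability at least $1-\alpha$. Together with (5) and the two claims, this gives
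$$\mathbb E\,\pi(\rho_2>2L/\alpha^2)=O(\alpha).$$
By Lemma B.2, the selected path has a law within $O(\alpha)$ of $Q$, and hence of $P$.

With the true input, the selected path and $P$ have the same marginal for $v$. They can therefore be coupled with the same $v$, and so the same $Y$. Finally, $P(\|Z_H/H-X\|>\delta)\le D/(H\delta^2)=1/D$. The total failure probability is below $1/10$ for small $\alpha$. □

## D Proof of Proposition 4.2

Let $B'$ be a large constant depending only on $B$, and put
$$\Delta=\sqrt{8B'D\log D},\qquad\beta=4D^{-B'}.$$
Choose $\tau$ with $C(\tau)=\max\{I_A,r\}+4\Delta$. Then $V(\tau)\ge\Phi(r)-4\Delta$. We may assume $\tau\le D^B$, since otherwise $V(\tau)=0$ and the claim is trivial. Set
$$N=\lceil e^{C(\tau)+2\Delta}\rceil,\qquad k_0=\lceil e^{5\Delta}\rceil,\qquad J=\{i:s_i>\tau\}.$$

### D.1 The Prior and the Networks

Draw codewords $x_1,\dots,x_N$ independently from $\gamma$, and let $p$ be uniform on them. Let $\Sigma$ be the empirical second-moment matrix of the vectors $(x_{j,i}^2/\lambda_i-1)_i$. Then $\mathbb E\|\Sigma-2I\|_F^2=O(D^2/N)=o(1)$. So with probability $1-o(1)$, we have $\|\Sigma\|\le3$ and hence $p\in\mathcal P$.

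Say that a query $(z,t)$ *touches* $x$ if $t\ge\tau$ and
$$\iota_t^J(x,z)\ge C^J(t)-\Delta,\qquad\iota_t^{J^c}(x,z)\ge C^{J^c}(t)-\Delta.$$
Say that an input $y$ is *compatible* with $x$ if $\iota_s^J(x,y)\ge C^J(s)-\Delta$.

Under $\gamma$, the coordinates in $J$ and $J^c$ are independent. Also $C^J(s)+C^{J^c}(\tau)=C(s\vee\tau)$. So (3) gives, for every query and every $y$,
$$\gamma\{x\text{ touched}\}\le e^{-C(\tau)+2\Delta},\qquad\gamma\{x\text{ touched and compatible}\}\le e^{-C(s\vee\tau)+2\Delta}.\tag{7}$$

For a set $R\subseteq[N]$ of deleted indices, define the network $O_R$ as follows.

- At a level $t<\tau$, it returns the denoiser $m_t^\gamma(z)$ of the prior $\gamma$.
- At a level $t\ge\tau$, it lists the touched codewords with indices outside $R$, keeping only the first $k_0$. It returns the posterior mean for the uniform prior on this list, or $0$ if the list is empty.

This network does not depend on the deleted codewords. Moreover, whether $j\in R$ affects only those queries that touch $x_j$.

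**Lemma D.1.** *Let $R$ contain each index independently with probability $\theta\in[0,D^{-B'}]$. If $B'$ is large enough, $O_R$ is accurate for $p$ with probability at least $0.99$.*

*Proof.* Fix a level $t$, and let $e_t$ be the norm of the network's error at $Z_t$. Expectations include the codewords and $R$. The exponents in $\mathrm{poly}(D)$ below depend only on $B$.

Suppose $t<\tau$. Apply Lemma B.3 with $f(x,z)=x-m_t^\gamma(z)$ and $L=e^{C(\tau)+\Delta}$. The subtracted mean vanishes, and the integral equals the mean of $e_t$ given the codewords. Hence
$$\mathbb Ee_t\le\mathrm{poly}(D)\big(e^{-\Delta/2}+2\sqrt\beta\big).$$
Both denoisers are conditional expectations of $X$, whose overall law is $\gamma$. So $\mathbb Ee_t^4\le16\,\mathbb E\|X\|^4\le\mathrm{poly}(D)$. Hölder's inequality gives
$$\mathbb Ee_t^2\le(\mathbb Ee_t)^{2/3}(\mathbb Ee_t^4)^{1/3}\le\mathrm{poly}(D)\,\beta^{1/3}.$$

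Suppose $t\ge\tau$. Let $\epsilon$ be the posterior mass outside the list, so that $e_t\le2\epsilon\max_j\|x_j\|$. The true codeword is missing from the list only if it is deleted, it is untouched, or at least $k_0$ others are touched. The other codewords are independent of $Z_t$. By Lemma B.1(a) and (7),
$$\mathbb E\epsilon\le\theta+2\beta+Ne^{-C(\tau)+2\Delta}/k_0\le\theta+2\beta+2e^{-\Delta}.$$
Since $\log N=O_B(D\log D)$, Gaussian tails give $\mathbb E\max_j\|x_j\|^4\le\mathrm{poly}(D)$. By Cauchy–Schwarz and $\epsilon^4\le\epsilon$, we get $\mathbb Ee_t^2\le\mathrm{poly}(D)\sqrt\beta$.

The expected loss in Assumption 2.1(2) is thus at most $H\,\mathrm{poly}(D)\beta^{1/3}$. For large $B'$, this is below $D^{-B}/100$. Apply Markov's inequality. □

### D.2 A Correct Solver Finds Most Codewords

Append to the solver a final unanswered query $(\tau\hat X+\sqrt\tau\,\xi,\tau)$, with fresh Gaussian $\xi$. Run it with adapter $w$, network $O_R$ and input $Y'\sim\gamma_s$. Define
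$$F_{w,R}(x)=\mathbb P(Y'\text{ is compatible with }x\text{ and some query touches }x),$$
$$\phi_{w,R}(x)=\min\{NF_{w,R}(x),1\}.$$
The probability is over $Y'$ and the solver's randomness only. The cap at $1$ reflects the sampling requirement: a solver gains nothing by finding the same few codewords repeatedly.

**Lemma D.2.** *Let $R$ be as in Lemma D.1, and let $w$ be the adapter that a correct scheme trains for $p$ and $O_R$. Then*
$$\mathbb E\sum_j\phi_{w,R}(x_j)\ge0.8N.$$

*Proof.* With probability at least $0.98$, we have $p\in\mathcal P$ and $O_R$ is accurate. Fix such an outcome. Couple a run on the true input $Y$ with $X=x_{j^*}$, where $j^*$ is uniform, so that $\|\hat X-X\|\le\delta$ with probability at least $0.9$. On this event, the final query point is within total variation $\delta\sqrt\tau=o(1)$ of $\tau X+\sqrt\tau\xi$.

Let $b$ be the probability that $Y$ is incompatible with $X$, plus the probability that $(\tau X+\sqrt\tau\xi,\tau)$ fails to touch $X$. Lemma B.1(a) gives $\mathbb Eb\le3\beta$.

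Let $b'$ be the total variation distance between the law of $Y$ and $\gamma_s$. Since $N\ge e^{I_A+2\Delta}$, Lemma B.3 gives $\mathbb Eb'=o(1)$. Couple $Y'$ maximally with $Y$, conditionally independently of everything else, and use the same run when they agree.

Let $\Gamma$ be the event that $Y'=Y$, that $Y$ is compatible with $X$, and that the final query touches $X$. Then $\mathbb P(\Gamma)\ge0.9-b-b'-o(1)$. For every $j$,
$$\mathbb P(\Gamma,\ j^*=j)\le\min\{F_{w,R}(x_j),1/N\}.$$
Sum over $j$ and take expectations. □

### D.3 It Also Finds Deleted Codewords

Let $R$ contain each index independently with probability $\theta$. Take $\theta=D^{-B'}$ in the portable case and $\theta=1/(10Tk_0)$ in the tuned case. Let $w$ be the adapter trained for $p$ and $O_\varnothing$. It does not depend on $R$. We claim that
$$\mathbb E\sum_{j\in R}\phi_{w,R}(x_j)\ge0.7\,\theta N.\tag{8}$$

*Portable adapters.* The same $w$ serves $O_R$, so Lemma D.2 applies. The runs with $O_{R\cup\{j\}}$ and $O_{R\setminus\{j\}}$ make the same queries, up to and including the first one that touches $x_j$. Hence $\phi_{w,R}(x_j)$ does not depend on whether $j\in R$. The left side of (8) therefore equals $\theta\,\mathbb E\sum_j\phi_{w,R}(x_j)\ge0.8\,\theta N$.

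*Tuned adapters.* Fix the codewords and consider the run with $O_\varnothing$. Its lists contain at most $Tk_0$ codewords in total. Condition on the event defining $F_{w,\varnothing}(x_j)$; indices for which this event is null can be ignored. Let $\kappa_j(R)$ be the conditional probability that no listed index other than $j$ lies in $R$. It does not depend on whether $j\in R$, and its mean over $R$ is at least $1-\theta Tk_0=0.9$.

When no such index is deleted, the run with $O_R$ makes the same queries, up to and including the first one that touches $x_j$. Thus $F_{w,R}(x_j)\ge\kappa_jF_{w,\varnothing}(x_j)$. Since $\kappa_j\le1$, this gives $\phi_{w,R}(x_j)\ge\kappa_j\phi_{w,\varnothing}(x_j)$. Lemma D.2, applied with no deletions, bounds the left side of (8) below by $0.72\,\theta N$.

### D.4 A Short Adapter Cannot Describe Them

Condition on $R$ and on the undeleted codewords. This fixes $O_R$, and hence the function $\phi_{w',R}$ for each of the $2^S$ strings $w'$. The deleted codewords remain independent draws from $\gamma$. By (7) and a union bound over the $T+1$ queries,
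$$\int\phi_{w',R}\,d\gamma\le N(T+1)e^{-C(s\vee\tau)+2\Delta}\le4Te^{4\Delta-V(\tau)}=:\mu.$$
Since $0\le\phi_{w',R}\le1$, we have $\int e^{\phi_{w',R}}d\gamma\le1+2\mu\le e^{2\mu}$. By Jensen's inequality,
$$\mathbb E\max_{w'}\sum_{j\in R}\phi_{w',R}(x_j)\le\log\sum_{w'}\mathbb E\exp\sum_{j\in R}\phi_{w',R}(x_j)\le S+2\mu|R|.$$
Removing the conditioning and using (8), we obtain
$$0.7\,\theta N\le S+2\mu\theta N.\tag{9}$$

Now $N\ge e^{r+6\Delta}$. This gives $\theta N\ge SD^{-B'}e^{6\Delta}$ in the portable case and $\theta N\ge Se^\Delta/20$ in the tuned case. In both cases $S\le\theta N/10$ for large $D$, so $\mu\ge0.3$. Therefore
$$\log T\ge V(\tau)-4\Delta-3\ge\Phi(r)-8\Delta-3.\qquad\square$$

**Remark D.1.** The proof is unchanged if each call returns its entire list. It therefore also covers solvers that differentiate these networks with respect to their input, with the list held fixed.

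## E Proof of Proposition 5.1

**(a)** We may assume $\Phi(0)\ge10\Delta$, so that $I_A\ge10\Delta$. Use the construction of Appendix D.1 with $C(\tau)=I_A-4\Delta$ and $\theta=D^{-B'}$. Then $V(\tau)\ge\Phi(0)$ and $N=\lceil e^{I_A-2\Delta}\rceil$.

Consider the estimator that returns the unique codeword with $\iota_s(x_j,Y)\ge I_A-\Delta$, if there is one. By Lemma B.1(a) and (3), its average error probability is at most $\beta+Ne^{-I_A+\Delta}=o(1)$. So $p$ is identifiable with probability $1-o(1)$.

Run the extended solver on an input $Y$ drawn given $X=x$. Redefine $\phi_{w,R}(x)$ as the probability that $Y$ is compatible with $x$, that $\iota_s(x,Y)\le I_A+\Delta$, and that some query touches $x$. The reconstruction guarantee and Lemmas B.1(a) and D.1 give $\mathbb E\sum_j\phi_{w,R}(x_j)\ge0.8N$, because $3\delta\sqrt\tau=o(1)$. The portable argument in Appendix D.3 then gives (8).

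Changing the input law to $\gamma_s$ shows that $\phi_{w,R}\le e^{I_A+\Delta}F_{w,R}$. By (7), the argument for (9) applies with
$$\mu=2Te^{I_A+3\Delta-C(s\vee\tau)}=2Te^{7\Delta-V(\tau)}.$$
If $\log S\le I_A-3\Delta$, then $S\le\theta N/10$. Hence $\mu\ge0.3$ and $\log T\ge\Phi(0)-7\Delta-3$.

**(b)** Draw a table of $\lceil\alpha^{-3}\exp(I_A+4\sqrt D/\alpha)\rceil$ prior samples, and select one in proportion to its likelihood. Let $p_s$ be the density of $Y$. The importance ratio is $e^{\iota_s}\gamma_s(Y)/p_s(Y)$. By Lemma B.1(b) and Markov's inequality, it exceeds $\alpha^{-1}\exp(I_A+4\sqrt D/\alpha)$ with probability $O(\alpha)$.

By Lemma B.2, on average over tables, the selection is within total variation $O(\alpha)$ of a posterior draw that is conditionally independent of $X$. For an identifiable prior, such a draw is within $2\delta$ of $X$ with probability at least $0.98$.

Discard entries of norm above $D^{B+1}$, which are selected with probability $O(\alpha)$. Round the rest to within $D^{-3B-3}$. With probability $1-o(1)$ we have $\|Y\|\le D^{2B+2}$, and rounding then changes each likelihood by a factor $1+o(1)$. The average probability of error above $3\delta$ is therefore at most $0.02+O(\alpha)<0.1$ for small $\alpha$. Some fixed table attains this bound, and it occupies $\exp(I_A+O_B(\sqrt D))$ bits. □
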